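# An Approximate Wisdom of the Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-lived agents choose in sequence between two actions, each of which is best in one of two states, and learn from their predecessors' outcomes. We ask how many times larger the crowd's regret can be than a planner's. For arbitrary outcome distributions, any prior and any number of agents, the ratio is at most $e^d$, where $d$ is an explicit distance between the learning curves of the two actions. This bound is attained for every $d$. If both actions are informative and one carries $r\ge1$ times the Hellinger information of the other, the worst-case ratio lies between $r/(4e\log(er))$ and $4r$, and both orders occur. With binary outcomes, the welfare loss per agent is at most 20 times the sup-norm distance to Fershtman's (2026) symmetric and competing-actions structures, whatever the prior and the size of the crowd.

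*Keywords:* Observational learning; two-armed bandit; price of anarchy; recommendation platforms.

## 1 Introduction

Fershtman (2026) considers a queue of myopic agents who choose between two risky actions after seeing all earlier successes and failures. He shows that they act efficiently, for every prior and every length of the queue, precisely when the information structure is *symmetric* or has *competing actions*. Both classes have measure zero, so the practical content of the result lies in what happens nearby. His continuity result addresses this for a fixed number of agents. The informational externality, however, accumulates along the queue. Does any guarantee hold outside the two classes for all crowds at once?

An example shows the difficulty. Let the success probabilities be as follows, and let the prior probability of $A$ be just below $2/3$.

| | state $A$ | state $B$ |
|---|---|---|
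| action $\alpha$ | 1 | 0.98 |
| action $\beta$ | 0.99 | 1 |

The first agent slightly prefers $\beta$, and every success reinforces that preference. The crowd therefore uses $\beta$ until a failure reveals the state. In a long queue the expected number of failures is about $2/3$. A planner who uses $\alpha$ until it fails incurs only about $1/3$. Now divide both failure probabilities by a thousand. The structure becomes almost exactly symmetric, yet a long enough queue still suffers twice as many failures as necessary. Closeness to the efficient classes controls neither the total loss nor the ratio of regrets.

This paper identifies a quantity that does control the ratio. The *learning curve* of an action records how well $n$ trials of that action alone distinguish the states. Theorem 1 bounds the crowd's regret by $e^d$ times the planner's, where $d$ is a harmonically weighted sum of the gaps between the two curves. In the example, $e^d$ is exactly 2. The bound needs no assumption on the outcome distributions and no additive term.

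Theorem 2 gives a lower bound in terms of the same gaps. Theorem 3 turns the two bounds into a rule of thumb for informative actions: up to a constant and a logarithm, the worst-case ratio of regrets equals the ratio of the actions' Hellinger informations. Theorem 4 returns to binary outcomes. It shows that the loss *per agent* is at most proportional to the distance from the efficient classes, with a universal constant, and it gives a converse.

The proofs do not solve the planner's problem. They construct a second planner, who penalizes mistakes somewhat more heavily, for whom the crowd's behavior is exactly optimal.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to platforms, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

The planner faces a two-armed bandit with a two-point prior. Exact optimality of myopic play in this problem has a long history. Bradt, Johnson and Karlin (1956) and Feldman (1962) treat symmetric arms, and Kelley (1974) gives necessary and sufficient conditions for Bernoulli arms. Chen, Lin and Zhang (2022) extend Feldman's theorem to nonlinear utilities. Our Lemma 1 is Feldman's interchange argument, which is also behind Lemma 2 of Fershtman (2026).

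The closest work in method is Keener (1985). He shows that with an infinite horizon the optimal policy has a constant threshold, computable from series of the kind introduced by Spitzer (1956). The function $c(z)$ below is such a series, and one step in the proof of Theorem 2 rederives his discounted result. Our contribution is to use the factorization to construct finite-horizon weights, and from them to bound the performance of the myopic policy. We know of no earlier bound on the regret ratio that covers asymmetric arms and all horizons and priors.

Bounding inefficiency through a nearby objective that the equilibrium optimizes is a familiar idea in congestion and network games (Roughgarden and Tardos, 2002; Anshelevich et al., 2008). Banihashem et al. (2023) study learning failures of myopic agents in bandits, and Koh and Li (2026) study approximate long-run efficiency with heterogeneous tastes. Kremer, Mansour and Perry (2014) and Che and Hörner (2018) design recommendations that induce exploration. Our bounds limit what any such design can gain in the present model.

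## 2 A Model

There are $N\ge 1$ agents, a state $\omega\in\{A,B\}$, and a prior $p\in(0,1)$ on $A$. Agent $i$ observes all earlier actions and outcomes and chooses $\sigma_i\in\{\alpha,\beta\}$. In state $\omega$, action $\sigma$ produces a fresh outcome with law $P^\sigma_\omega$ on an arbitrary measurable space, and has expected payoff $q^\sigma_\omega$. Outcomes are the only source of information. We assume throughout that
$$\Delta_A=q^\alpha_A-q^\beta_A>0,\qquad \Delta_B=q^\beta_B-q^\alpha_B>0 .$$

The equilibrium policy $\pi^E$ chooses $\alpha$ if and only if the current belief is at least $\hat p=\Delta_B/(\Delta_A+\Delta_B)$. The *regret* of a policy is its shortfall relative to knowing the state:
$$\sum_{i=1}^N\big[\Delta_B\Pr(\omega=B,\sigma_i=\alpha)+\Delta_A\Pr(\omega=A,\sigma_i=\beta)\big].\tag{1}$$
Let $R^E_N(p)$ be the regret of $\pi^E$, and let $R^W_N(p)>0$ be the smallest regret of any policy. Their difference is the welfare loss. The *price of myopia* is
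$$\rho=\sup_{N,p}\frac{R^E_N(p)}{R^W_N(p)} .$$

By *binary outcomes* we mean Fershtman's model, in which $P^\sigma_\omega$ is Bernoulli with success probability $q^\sigma_\omega$. Write $\kappa_\omega=q^\alpha_\omega+q^\beta_\omega$. The symmetric structures $S$ satisfy $q^\alpha_A=q^\beta_B$ and $q^\alpha_B=q^\beta_A$. The competing-actions structures $C$ satisfy $\kappa_A=\kappa_B=1$.

## 3 Main results

**Definition 1 (Learning curves).** Let $T^\sigma_n\in[0,1]$ be the total variation distance between $(P^\sigma_A)^{\otimes n}$ and $(P^\sigma_B)^{\otimes n}$, and let $D_n=T^\alpha_n-T^\beta_n$. With $[y]_+=\max\{y,0\}$, set
$$d_N=\max\Big\{\sum_{n<N}\frac{[D_n]_+}{n},\ \sum_{n<N}\frac{[-D_n]_+}{n}\Big\},\qquad d=\lim_{N\to\infty} d_N,\qquad c(z)=\sum_{n\ge1}\frac{D_n}{n}z^n .$$

Starting from even odds, an observer of $n$ trials of $\sigma$ guesses the state correctly with probability $(1+T^\sigma_n)/2$. None of these quantities involves the payoffs or the prior. On $S\cup C$ the two curves coincide, so $d=0$.

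### 3.1 The upper bound

**Theorem 1 (Upper bound).** *For all outcome distributions, all $N$ and all $p$,*
$$R^E_N(p)\le e^{d_N}R^W_N(p).$$
*In particular, $\rho\le e^d$.*

#### The advantage function under weighted regret

Fix positive sequences $(a_n)_{n\ge0}$ and $(b_n)_{n\ge0}$, with generating functions $a(z)$ and $b(z)$. Define *weighted regret* by multiplying the two terms for agent $i$ in (1) by $a_{N-i}$ and $b_{N-i}$, respectively. The index counts the agent's successors.

It is convenient to describe a belief by
$$x=\log\frac{p\Delta_A}{(1-p)\Delta_B},\qquad \gamma(p)=\sqrt{p(1-p)\Delta_A\Delta_B}.$$
The one-period regrets of $\alpha$ and $\beta$ are then $\gamma e^{-x/2}$ and $\gamma e^{x/2}$, and the myopic threshold is $x=0$.

Let $f_A,f_B$ be densities of the outcome of $\sigma$ with respect to a common measure. Let $m_\sigma$ be the image of the measure with density $\sqrt{f_Af_B}$ under the map $\log(f_A/f_B)$. For a measure $m$ on $\mathbb R$, write
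$$(mF)(x)=\int F(x+y)\,m(dy),\qquad \hat m(s)=\int e^{sy}\,m(dy).$$
Note that $\hat m_\sigma(\pm\frac12)\le1$. By Bayes' rule, the posterior $(p',x')$ after action $\sigma$ satisfies
$$\mathbb E[\gamma(p')F(x')]=\gamma(p)\,(m_\sigma F)(x).\tag{2}$$
Outcomes that reveal the state contribute zero to (2), and the crowd has no regret after them.

Write the weighted regret of $\pi^E$ with $n+1$ agents as $\gamma(p)W_n(x)$, and put $W_{-1}=0$. By (2), $W_n$ equals $a_ne^{-x/2}+m_\alpha W_{n-1}$ when $x\ge0$, and $b_ne^{x/2}+m_\beta W_{n-1}$ when $x<0$. The advantage of $\alpha$, given that successors are myopic, is
$$\Phi_n=\big(b_ne^{x/2}+m_\beta W_{n-1}\big)-\big(a_ne^{-x/2}+m_\alpha W_{n-1}\big).$$
Let $\Phi_n^{\ge}=\mathbf 1_{\{x\ge0\}}\Phi_n$ and $\Phi_n^{<}=\mathbf 1_{\{x<0\}}\Phi_n$. Set $a_{-1}=b_{-1}=0$ and $\Phi_{-1}=0$.

**Lemma 1 (Recursion).** *For $n\ge0$,*
$$\Phi_n=\big(b_n-\hat m_\alpha(\tfrac12)b_{n-1}\big)e^{x/2}-\big(a_n-\hat m_\beta(-\tfrac12)a_{n-1}\big)e^{-x/2}+m_\alpha\Phi^{\ge}_{n-1}+m_\beta\Phi^{<}_{n-1}.$$

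At the threshold, the recursion can be solved for all horizons simultaneously.

**Lemma 2 (Advantage at the threshold).** *As formal power series,*
$$\sum_{n\ge0}\Phi_n(0)z^n=G(z)\big[b(z)-a(z)e^{-c(z)}\big],$$
*where $G(z)=1+g_1z+\cdots$ and $|g_1|\le1$.*

Two requirements now determine a choice of weights. By Lemma 2, the weighted planner is indifferent at the myopic threshold if $a/b=e^{c}$. By Lemma 1, her advantage is monotone in the belief if both sequences are nondecreasing. Splitting $c$ into its positive and negative coefficients achieves both.

**Lemma 3 (What the crowd optimizes).** *Let*
$$a(z)=\frac{1}{1-z}\exp\sum_{n\ge1}\frac{[D_n]_+}{n}z^n,\qquad b(z)=\frac{1}{1-z}\exp\sum_{n\ge1}\frac{[-D_n]_+}{n}z^n.\tag{3}$$
*Then $\pi^E$ minimizes weighted regret for every $N$ and $p$. Moreover, $1\le a_n,b_n\le e^{d_N}$ for all $n<N$.*

Theorem 1 follows because the weights change the regret of any policy by a factor between $1$ and $e^{d_N}$. Intuitively, a planner is tempted to overuse the more informative action, and the temptation depends on how many agents remain. The weights impose a surcharge on that action's mistakes which exactly cancels the temptation.

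### 3.2 The lower bound

A gap between the learning curves also forces a loss.

**Theorem 2 (Lower bound).** *For all outcome distributions and every $z\in(0,1)$, with $c=|c(z)|$,*
$$\rho\ \ge\ \max_{0\le\theta\le1}\ (1-\theta+\theta e^{c})\,e^{-\theta c}\ \ge\ \cosh(c/2).$$
*If the $D_n$ are all nonnegative, or all nonpositive, and $d<\infty$, the same holds with $c=d$.*

The last case includes every pair of actions that are Blackwell ranked and have $d<\infty$. The middle expression is the ratio of Specht (1960), the largest ratio of a weighted arithmetic mean of $1$ and $e^c$ to the corresponding geometric mean. The worst prior is hard to locate, so the proof averages over priors with a weight for which both regrets can be compared exactly.

The two theorems combine into an estimate that requires only one observation per action. Define the *Hellinger information* of $\sigma$ as $I_\sigma=1-\int\sqrt{f_Af_B}$.

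**Theorem 3 (Information ratio).** *Suppose $I_\alpha,I_\beta>0$, and let $r=\max\{I_\alpha/I_\beta,\ I_\beta/I_\alpha\}$. Then*
$$\frac{r}{4e\log(er)}\ \le\ \rho\ \le\ 4r .$$

Both orders of magnitude occur with binary outcomes, so the logarithmic gap cannot be closed.

**Proposition 1 (Tightness).**

1. *(Conclusive failures.) Let $(q^\alpha_A,q^\alpha_B)=(1,1-s)$ and $(q^\beta_A,q^\beta_B)=(1-t,1)$, with $0<t\le s\le1$. Then $\rho=e^d=s/t\ge r/2$.*
2. *(Conclusive successes.) Let $(q^\alpha_A,q^\alpha_B)=(\frac12,0)$ and $(q^\beta_A,q^\beta_B)=(0,t)$. As $t\to0$, we have $r\to\infty$ and $\rho=O(r/\log r)$.*

Part 1 shows that $\rho\le e^d$ holds with equality for structures with every finite value of $d$. In that environment, the absence of news entrenches the crowd's initial choice. In Part 2, the absence of news pushes the crowd toward the other action.

### 3.3 Distance from the efficient classes

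For binary outcomes, let $\varepsilon$ be the sup-norm distance from $q$ to $S\cup C$. Explicitly,
$$2\varepsilon=\min\Big\{\max\{|q^\alpha_A-q^\beta_B|,\ |q^\alpha_B-q^\beta_A|\},\ \max\{|\kappa_A-1|,\ |\kappa_B-1|\}\Big\}.$$
Let $\Delta=\Delta_A\Delta_B/(\Delta_A+\Delta_B)$. This is the largest one-period regret a myopic agent can face.

**Theorem 4 (Loss per agent).** *With binary outcomes,*
$$\tfrac25\,\Delta^2\varepsilon\ \le\ \sup_{N,p}\frac{R^E_N(p)-R^W_N(p)}{N}\ \le\ 20\,\varepsilon .$$
*The lower bound holds even if $N$ is restricted to $\{2,3\}$. The constant 20 cannot be replaced by a number below 1.*

Setting $\varepsilon=0$ and $\varepsilon>0$ recovers the two directions of Fershtman's characterization. A direct perturbation argument would not give the upper bound, because an error in the model compounds along the queue. The proof shows that as the outcomes become noisier, $d_N$ shrinks at the rate needed to offset the growth in regret.

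The introductory example rules out a similar bound on the total loss in terms of $\varepsilon$ alone. That example, however, approaches a structure in which nothing is at stake. Near any other efficient structure, even the total loss is uniformly small.

**Corollary 1 (Uniform continuity).** *With binary outcomes, let $q\to q^0\in S\cup C$, where $q^0$ has $\Delta_A,\Delta_B>0$. Then $\rho\to1$ and $\sup_{N,p}\,[R^E_N(p)-R^W_N(p)]\to0$.*

## 4 AI recommendation platforms

Fershtman also reads the planner as a platform that may experiment on its users. A rule requiring the platform to give each user her best current option replaces $R^W_N$ with $R^E_N$, so the theorems bound the cost of such a rule. It multiplies expected avoidable losses by at most $e^{d_N}$. With binary outcomes, it costs at most $20\varepsilon$ per user. Neither bound requires the regulator to know the platform's beliefs, and $d_N$ can be replaced by $d$ if the number of users is unknown. Conversely, when one option is far more informative than the other, Theorem 3 shows that the rule multiplies regret by a large factor for some priors and user bases.

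Lemma 3 suggests an alternative to a ban when the state is eventually verifiable. Suppose the platform bears the loss from each wrong recommendation, scaled by the multipliers in (3). It is then optimal for the platform to give every user her myopically best action. The multipliers do not depend on the prior and never exceed $e^{d}$.

## 5 Concluding remarks and extensions

With two states and two actions, the efficiency of a myopic crowd is governed by how similarly the actions teach. Symmetric and competing-actions structures are cases in which they teach equally well at every sample size.

Theorem 1 does not depend on how ties are broken, since the weighted planner is indifferent at $\hat p$. It also holds, with factor $e^d$, for any nonincreasing summable sequence of discount weights, because such an objective is a nonnegative combination of finite-horizon objectives.

Three questions remain open. We do not know the best constant in Theorem 4. When the learning curves cross, cancellation in $c(z)$ can separate the bounds of Theorems 1 and 2, and we do not determine the exact value of $\rho$. Finally, Lemma 2 relies on a single threshold in one dimension, and does not extend as it stands to more states or actions.

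## A Appendix

**Proof of Lemma 1.** The case $n=0$ is the definition. For $n\ge1$, the definitions give two expressions for $W_{n-1}$:
$$W_{n-1}=a_{n-1}e^{-x/2}+m_\alpha W_{n-2}+\Phi^<_{n-1}=b_{n-1}e^{x/2}+m_\beta W_{n-2}-\Phi^\ge_{n-1}.$$
In the definition of $\Phi_n$, substitute the first into $m_\beta W_{n-1}$ and the second into $m_\alpha W_{n-1}$. The terms in $W_{n-2}$ cancel because $m_\alpha$ and $m_\beta$ commute. It remains to use $me^{sx}=\hat m(s)e^{sx}$. ∎

**Proof of Lemma 2.** Signed measures with $\int e^{|y|/2}\,d|m|<\infty$ form a commutative algebra under convolution. They act on measurable functions bounded by a multiple of $e^{|x|/2}$, and the maps $m\mapsto\hat m(\pm\frac12)$ are multiplicative. We work with formal power series in $z$ over this algebra. Define
$$M^\sigma_-=\exp\Big(-\sum_{n\ge1}\frac{z^n}{n}\,m_\sigma^n\big|_{(-\infty,0)}\Big),\qquad M^\sigma_+=\exp\Big(-\sum_{n\ge1}\frac{z^n}{n}\,m_\sigma^n\big|_{[0,\infty)}\Big),$$
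so that $M^\sigma_-M^\sigma_+=1-zm_\sigma$.

Let $\Phi=\sum_n z^n\Phi_n$. Summing Lemma 1 gives
$$(1-zm_\alpha)\Phi^\ge+(1-zm_\beta)\Phi^<=b(z)\big(1-z\hat m_\alpha(\tfrac12)\big)e^{x/2}-a(z)\big(1-z\hat m_\beta(-\tfrac12)\big)e^{-x/2}.$$
Apply $(M^\alpha_+M^\beta_-)^{-1}$ to both sides:
$$\frac{M^\alpha_-}{M^\beta_-}\Phi^\ge+\frac{M^\beta_+}{M^\alpha_+}\Phi^<=b(z)\frac{\hat M^\alpha_-(\frac12)}{\hat M^\beta_-(\frac12)}e^{x/2}-a(z)\frac{\hat M^\beta_+(-\frac12)}{\hat M^\alpha_+(-\frac12)}e^{-x/2}.\tag{4}$$

Evaluate (4) at $x=0$. The first operator on the left is the identity plus measures carried by $(-\infty,0)$, where $\Phi^\ge$ vanishes. The second is carried by $[0,\infty)$, where $\Phi^<$ vanishes. The left side is therefore $\Phi(0)$.

For the right side, $\sqrt{uv}\,e^{-|\log(u/v)|/2}=\min\{u,v\}$ applied to the $n$-fold densities gives
$$\int e^{-|y|/2}\,m^n_\sigma(dy)=1-T^\sigma_n.\tag{5}$$
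Hence $\hat M^\sigma_-(\frac12)\hat M^\sigma_+(-\frac12)=\exp\big(-\sum_n(1-T^\sigma_n)z^n/n\big)$. The second fraction on the right of (4) thus equals $e^{-c(z)}$ times the first. Call the first $G(z)$. Its linear coefficient is $\int_{y<0}e^{y/2}(m_\beta-m_\alpha)(dy)$, a difference of two numbers in $[0,1]$. ∎

**Proof of Lemma 3.** The exponentials in (3) have nonnegative coefficients and constant term 1. Their partial sums are $a_n$ and $b_n$, which are therefore nondecreasing and at least 1. These partial sums involve only $D_1,\dots,D_n$. Dropping the later $D_k$ and setting $z=1$ in the exponentials gives $a_n,b_n\le e^{d_{n+1}}$.

Since $a=be^c$, Lemma 2 gives $\Phi_n(0)=0$ for all $n$. We claim that each $\Phi_n$ is nondecreasing. If $\Phi_{n-1}$ is nondecreasing and vanishes at $0$, then $\Phi_{n-1}^\ge$ and $\Phi^<_{n-1}$ are nondecreasing. So are their images under the positive measures $m_\alpha$ and $m_\beta$. The two coefficients in parentheses in Lemma 1 are nonnegative, because $\hat m_\sigma(\pm\frac12)\le1$. The claim follows by induction.

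Consequently $\Phi_n\ge0$ for $x\ge0$, and $\Phi_n\le0$ for $x<0$. That is,
$$W_n=\min\big\{a_ne^{-x/2}+m_\alpha W_{n-1},\ b_ne^{x/2}+m_\beta W_{n-1}\big\}.$$
By (2), this is the Bellman equation for weighted regret. Backward induction shows that $\pi^E$ is optimal. ∎

**Proof of Theorem 1.** Use the weights (3), and take any policy $\pi$. The regret of $\pi^E$ is at most its weighted regret. That is at most the weighted regret of $\pi$, which is at most $e^{d_N}$ times the regret of $\pi$. ∎

**Proof of Theorem 2.** Assume $\rho<\infty$. Fix $z\in(0,1)$, and for now let $c=c(z)$, with its sign. Regard a policy $\pi$ as a map from all finite histories to actions, and set
$$X_A(\pi)=\sum_{i\ge1}z^{i-1}\Pr(\sigma_i=\beta\mid A),\qquad X_B(\pi)=\sum_{i\ge1}z^{i-1}\Pr(\sigma_i=\alpha\mid B).$$
Discounted regret, divided by $(1-p)\Delta_B$, is $X_B+e^xX_A$. Let $f(x)$ be its infimum over policies, and let $\pi_x$ be the myopic policy from the prior $x$.

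Discounted regret is $(1-z)\sum_N z^{N-1}$ times $N$-agent regret. The definition of $\rho$ therefore gives
$$X_B(\pi_x)+e^xX_A(\pi_x)\le\rho f(x).\tag{6}$$

Next, multiply the $N$-agent weighted regret under (3) by $z^{N-1}$ and sum over $N$. In the same units, the result is $a(z)X_B+b(z)e^xX_A$. Both series converge because $|D_n|\le1$. By Lemma 3, $\pi_x$ minimizes this sum, so
$$g(x):=f(x-c)=X_B(\pi_x)+e^{x-c}X_A(\pi_x).$$
As a function of $e^x$, $g$ is an infimum of affine functions, and the one belonging to $\pi_x$ supports it at $x$. Hence $g$ is locally Lipschitz, with $g'(x)=e^{x-c}X_A(\pi_x)$ almost everywhere. Inequality (6) becomes
$$g(x)+(e^c-1)g'(x)\le\rho\,g(x+c)\quad\text{a.e.}\tag{7}$$

The two constant policies show that $0<g(x)\le\min\{1,e^{x-c}\}/(1-z)$. For $\theta\in(0,1)$, the integral $L=\int g(x)e^{-\theta x}dx$ is therefore finite and positive. Integration by parts gives $\int g'(x)e^{-\theta x}dx=\theta L$. Integrating (7) against $e^{-\theta x}$ now yields
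$$\big(1+\theta(e^c-1)\big)L\le\rho\, e^{\theta c}L .$$

The resulting bound extends to $\theta\in\{0,1\}$ by continuity. It is unchanged when $(c,\theta)$ is replaced by $(-c,1-\theta)$, and it equals $\cosh(c/2)$ at $\theta=\frac12$. If the $D_n$ share a sign, then $|c(z)|\to d$ as $z\uparrow1$. ∎

**Proof of Theorem 3.** Fix an action and drop its index. Let $\lambda=1-I=\hat m(0)<1$. By (5), $s_n:=\lambda^n-(1-T_n)\ge0$. We first show that
$$\sum_{n\ge1}\frac{s_n}{n}\le\log4.\tag{8}$$

For real $t$, let $k(y)=\cosh(y/2)+2it\sinh(y/2)-e^{ity}$. Then $k(0)=k'(0)=0$ and $k''-k/4=(t^2+\frac14)e^{ity}$. Therefore
$$|k(y)|=\Big|(t^2+\tfrac14)\int_0^y2\sinh\Big(\frac{y-v}2\Big)e^{itv}dv\Big|\le(1+4t^2)\big(\cosh(y/2)-1\big).$$
Take $y=\log(f_A/f_B)$ and multiply by $\sqrt{f_Af_B}$. This gives
$$\big|(\tfrac12+it)f_A+(\tfrac12-it)f_B-\sqrt{f_Af_B}\,e^{ity}\big|\le(1+4t^2)\Big(\frac{f_A+f_B}2-\sqrt{f_Af_B}\Big).$$
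The inequality also holds where a density vanishes, reading the last term on the left as zero. Integrating over outcomes, $|1-\hat m(it)|\le(1+4t^2)I$.

Now let $t$ be a Cauchy variable with scale $\frac12$. Then $\mathbb Ee^{ity}=e^{-|y|/2}$ and $\mathbb E\log(1+4t^2)=\log4$. By (5), $1-T_n=\mathbb E[\hat m(it)^n]$. Since $|\hat m(it)|\le\lambda<1$,
$$\sum_n\frac{1-T_n}{n}=-\mathbb E\log|1-\hat m(it)|\ge\log\frac1{4I}.$$
As $\sum_n\lambda^n/n=\log(1/I)$, this proves (8).

Suppose $I_\alpha\ge I_\beta$; the other case is symmetric. We have
$$D_n=(\lambda_\beta^n-\lambda_\alpha^n)+s^\alpha_n-s^\beta_n .$$
The first term is nonnegative, and $\sum_n(\lambda_\beta^n-\lambda_\alpha^n)/n=\log r$. By (8), $d\le\log(4r)$, and Theorem 1 gives the upper bound.

Also by (8), $c:=\lim_{z\uparrow1}c(z)\ge\log(r/4)$. If $r\ge4e$, apply Theorem 2 with $\theta=1/\log(r/4)$:
$$\rho\ge\theta e^{(1-\theta)c}\ge\frac{r}{4e\log(r/4)}\ge\frac{r}{4e\log(er)}.$$
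If $r<4e$, the claimed lower bound is less than 1. ∎

**Proof of Proposition 1.** *Part 1.* Here $D_n=(1-t)^n-(1-s)^n\ge0$, so $d=\log(s/t)$. Also $\Delta_A=t$ and $\Delta_B=s$. From any $p<\hat p$, the crowd uses $\beta$ until it fails, so $R^E_N(p)\to p$ as $N\to\infty$. Using $\alpha$ until it fails has regret at most $1-p$. Letting $p\uparrow\hat p$ gives $\rho\ge\hat p/(1-\hat p)=s/t$, and Theorem 1 gives equality. Finally, $I_\alpha\le s$ and $I_\beta\ge t/2$, so $r\le2s/t$.

*Part 2.* Let $H=1/t$ be large, and note that $r$ is of order $H$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We measure regret in units of $(1-p)\Delta_B$.

A success reveals the state. We may therefore identify a policy with the sequence of actions it takes while no success has occurred. After $j$ uses of $\alpha$ and $k$ uses of $\beta$, a further $\alpha$ costs $(1-t)^k$ and a further $\beta$ costs $e^x2^{-j}$. The crowd always takes the cheaper step. Hence $R^E_N\le N\min\{1,e^x\}$, and
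$$R^E_N\le\sum_{j\ge0}\min\{1,e^x2^{-j}\}+\sum_{k\ge0}\min\{e^x,(1-t)^k\}\lesssim\begin{cases}x+H&x\ge0,\\ e^x(1+|x|)H&x<0.\end{cases}$$
Let $K=\lceil\sqrt H\rceil$. Since $R^W_N\ge\min\{1,e^x\}$, the regret ratio is at most $2K$ when $N<2K$. Assume $N\ge2K$, and consider any policy.

Suppose first that $x\ge-\frac14\log H$. Before the $K$th use of $\beta$, each use of $\alpha$ costs at least $\frac12$. If there is no $K$th use, regret is at least $N/4$. Otherwise, let $j$ uses of $\alpha$ precede it. Regret is then at least
$$j/2+Ke^x2^{-j}\gtrsim\log(Ke^x)\gtrsim[x]_++\log H .$$
So $R^W_N\gtrsim\min\{N,[x]_++\log H\}$, while $R^E_N\lesssim\min\{N,[x]_++H\}$.

Suppose next that $x<-\frac14\log H$. If $\alpha$ is never used, regret is $Ne^x$. Otherwise, let $k$ uses of $\beta$ precede the first $\alpha$, so that regret is at least $ke^x+(1-t)^k$. If $k<|x|\log H$, then
$$(1-t)^k\ge e^{-|x|/4}\gtrsim e^xx^2\gtrsim e^x|x|\log H .$$
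So for every $k$ regret is $\gtrsim e^x|x|\log H$. Thus $R^W_N\gtrsim e^x\min\{N,|x|\log H\}$, while $R^E_N\lesssim e^x\min\{N,|x|H\}$.

In every case the ratio is $\lesssim H/\log H$. ∎

**Proof of Theorem 4.** Put $\delta_\alpha=q^\alpha_A-q^\alpha_B$, $\delta_\beta=q^\beta_B-q^\beta_A$, and
$$\delta=\tfrac12(\delta_\alpha+\delta_\beta)=\tfrac12(\Delta_A+\Delta_B).$$
Then $2\Delta\le\delta\le1$. Let $I=\min\{I_\alpha,I_\beta\}$.

A myopic agent's regret at belief $p'$ is at most $\gamma(p')$. By (2) with $F=1$, the expectation of $\gamma$ is multiplied by at most $1-I$ in each period. Since $\gamma\le\delta/2$, and since $1-e^{-d_N}\le d_N$ in Theorem 1,
$$R^E_N\le\frac\delta2\min\Big\{N,\frac1I\Big\},\qquad R^E_N-R^W_N\le d_N\,R^E_N.\tag{9}$$

*Upper bound.* If $\delta\le40\varepsilon$, the first inequality in (9) suffices. Assume $\delta>40\varepsilon$.

Let $(u,v)=(q^\alpha_A,q^\alpha_B)$. Let $(u',v')$ be $(q^\beta_B,q^\beta_A)$ if $S$ is the nearer class, and $(1-q^\beta_A,1-q^\beta_B)$ otherwise. The pair $(u',v')$ has the same learning curve and Hellinger information as $\beta$. Moreover, $u'-v'=\delta_\beta$ and $|u-u'|,|v-v'|\le2\varepsilon$. In particular, $|\delta_\sigma-\delta|\le2\varepsilon\le\delta/20$ for both actions.

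Consider two Bernoulli parameters $t=\sin^2\varphi$ and $t'=\sin^2\varphi'$, with $\varphi,\varphi'\in[0,\pi/2]$ and midpoint $\bar t=(t+t')/2$. Their affinity $\int\sqrt{ff'}$ is $\lambda=\cos(\varphi-\varphi')$. For $t\ne t'$,
$$1-\lambda^2=\frac{(t-t')^2}{\sin^2(\varphi+\varphi')},\qquad \min\{4t(1-t),4t'(1-t')\}\le\sin^2(\varphi+\varphi')\le4\bar t(1-\bar t).\tag{10}$$
The first inequality is concavity of the sine on $[0,\pi]$, and the second is Cauchy–Schwarz. The total variation distance between the $n$-fold products is at most $n|t-t'|$. It is also at most $\sqrt{1-\lambda^{2n}}\le\sqrt{n(1-\lambda^2)}$.

Let $s^2$ be the minimum of $4t(1-t)$ over $t\in\{u,v,u',v'\}$, attained at $t_0$. Apply these bounds to $(u,u')$ and $(v,v')$. The triangle inequality gives $|D_n|\le4\varepsilon\min\{n,\sqrt n/s\}$. Therefore
$$d_N\le4\varepsilon N\quad\text{and}\quad s\,d_N\le8\varepsilon\sqrt N.\tag{11}$$

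The midpoints of $(u,v)$ and of $(u',v')$ each lie within $\delta/2+3\varepsilon$ of $t_0$. At either midpoint, $4\bar t(1-\bar t)\le s^2+2\delta+12\varepsilon\le s^2+2.3\,\delta$. Using (10) and $1-\lambda\ge(1-\lambda^2)/2$,
$$\frac1I\le\frac{2(s^2+2.3\,\delta)}{(0.95\,\delta)^2}\le\frac{9s^2}{4\delta^2}+\frac6\delta .$$
Since $\min\{N,X+Y\}\le\sqrt{NX}+Y$ for $X,Y\ge0$, (9) gives $R^E_N\le\frac34s\sqrt N+3$. By (9) and (11), the loss is at most $6\varepsilon N+12\varepsilon N\le20\varepsilon N$.

*Lower bound.* Let $L_N=\sup_p[R^E_N(p)-R^W_N(p)]$. There are finitely many histories. So from priors just above (below) $\hat p$, the crowd acts as it would from $\hat p$ with ties broken toward $\alpha$ (toward $\beta$). By continuity, $L_N$ is at least the loss at $\hat p$ under either convention. We may therefore exchange the labels of both actions and both states, which reverses the sign of every $D_n$.

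Take $a_n=b_n=1$. Since $\gamma(\hat p)=\Delta$, switching the first agent from $\alpha$ to $\beta$ at $\hat p$ lowers regret by $-\Delta\Phi_{N-1}(0)$. Lemma 2 gives
$$\Phi_1(0)=D_1,\qquad\Phi_2(0)=(1+g_1)D_1+\tfrac12(D_2-D_1^2).$$
Choosing the labels separately for $N=2$ and $N=3$,
$$L_2\ge\Delta|D_1|,\qquad L_3\ge\tfrac12\Delta\big(|D_2|-4|D_1|\big).\tag{12}$$

With $y_\sigma=|q^\sigma_A+q^\sigma_B-1|\le1$, direct computation gives
$$T^\sigma_1=|\delta_\sigma|,\qquad T^\sigma_2=|\delta_\sigma|(1+y_\sigma),\qquad 4\varepsilon=|y_\alpha-y_\beta|+|\delta_\alpha-\delta_\beta| .$$
If $|D_1|\ge\frac25\varepsilon\delta$, then $L_2/2\ge\Delta\delta\varepsilon/5$. This covers the case in which some $\delta_\sigma$ is negative, since then $|D_1|=2\delta$.

Otherwise $D_1=\delta_\alpha-\delta_\beta$, and
$$D_2=\delta(y_\alpha-y_\beta)+D_1\big(1+\tfrac12(y_\alpha+y_\beta)\big).$$
Hence $|D_2|\ge4\varepsilon\delta-3|D_1|$, and (12) gives
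$$L_3/3\ge\tfrac16\Delta\big(4\varepsilon\delta-7|D_1|\big)\ge\Delta\delta\varepsilon/5 .$$
In both cases, $\delta\ge2\Delta$ yields the stated bound.

*The constant.* Let $(q^\alpha_A,q^\alpha_B)=(\frac12+h,\frac12-h)$ and $q^\beta_A=q^\beta_B=\frac12$, so that $\varepsilon=h/2$. From any $p<\frac12$, the crowd uses $\beta$ forever and has regret $Nph$. A planner who tests $\alpha$ on $\lceil\sqrt N\rceil$ agents and then commits to the empirically better action has regret $o(N)$. The loss per agent thus approaches $\varepsilon$ as $N\to\infty$ and then $p\uparrow\frac12$. ∎

**Proof of Corollary 1.** At $q^0$ we have $\delta_\alpha=\delta_\beta>0$, so $I$ is bounded away from zero near $q^0$. Each $D_n$ is continuous in $q$, vanishes at $q^0$, and satisfies $|D_n|\le(1-I)^n$ by (5). Dominated convergence gives $d\to0$, and Theorem 1 gives $\rho\to1$. By (9), the total loss is at most $d/(2I)$ for all $N$ and $p$. ∎

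## References

Anshelevich, Elliot, Anirban Dasgupta, Jon Kleinberg, Éva Tardos, Tom Wexler, and Tim Roughgarden. 2008. "The price of stability for network design with fair cost allocation." *SIAM Journal on Computing*, 38(4): 1602–1623.

Banihashem, Kiarash, MohammadTaghi Hajiaghayi, Suho Shin, and Aleksandrs Slivkins. 2023. "Bandit social learning: Exploration under myopic behavior." arXiv:2302.07425.

Bradt, R. N., S. M. Johnson, and S. Karlin. 1956. "On sequential designs for maximizing the sum of $n$ observations." *Annals of Mathematical Statistics*, 27(4): 1060–1074.

Che, Yeon-Koo, and Johannes Hörner. 2018. "Recommender systems as mechanisms for social learning." *Quarterly Journal of Economics*, 133(2): 871–925.

Chen, Zengjing, Yiwei Lin, and Jichen Zhang. 2022. "A confirmation of a conjecture on the Feldman's two-armed bandit problem." arXiv:2206.00821.

Feldman, Dorian. 1962. "Contributions to the 'two-armed bandit' problem." *Annals of Mathematical Statistics*, 33(3): 847–856.

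Fershtman, Daniel. 2026. "A robust wisdom of the crowd." Pinhas Sapir Center for Development, Discussion Paper 7-2026.

Keener, Robert. 1985. "Further contributions to the 'two-armed bandit' problem." *Annals of Statistics*, 13(1): 418–422.

Kelley, Thomas A. 1974. "A note on the Bernoulli two-armed bandit problem." *Annals of Statistics*, 2(5): 1056–1062.

Koh, Andrew, and Ricky Li. 2026. "Balanced social learning." arXiv:2610.25814.

Kremer, Ilan, Yishay Mansour, and Motty Perry. 2014. "Implementing the 'wisdom of the crowd'." *Journal of Political Economy*, 122(5): 988–1012.

Roughgarden, Tim, and Éva Tardos. 2002. "How bad is selfish routing?" *Journal of the ACM*, 49(2): 236–259.

Specht, Wilhelm. 1960. "Zur Theorie der elementaren Mittel." *Mathematische Zeitschrift*, 74: 91–98.

Spitzer, Frank. 1956. "A combinatorial lemma and its application to probability theory." *Transactions of the American Mathematical Society*, 82(2): 323–339.
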